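# Diverse Tasks, Bounded Regret: Optimal Rates for Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We present TILT, an algorithm for learning a sequence of tasks. Its regret bound for the true risks charges for the sampling noise within tasks and subtracts a term for the risk differences that the tasks reveal.

For $n$ tasks of size $m$ and a comparator of complexity $K$, the known rate is $\sqrt{Kn/m}$. We replace $n$ by $\min\{n,\ \epsilon n+K/\kappa+K/(\kappa^2m)\}$, where $\kappa$ and $\epsilon$ describe the diversity of the tasks, and we prove a matching lower bound. Every task process is covered with $\epsilon=1$. For $\epsilon=0$, the regret stays bounded as $n$ grows, without convexity or a common best hypothesis. We also determine the exact leading constants of the worst-case high-probability regret.

## 1. Introduction

Many learning systems meet a long sequence of small problems, such as one personalization problem per user. Each training set is too small to be used alone, so information has to be carried from task to task.

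The paper *Tasks Without Borders* (TWB) does this with MTLAB, an algorithm that processes all examples as one stream. Its main theorem bounds the regret of the true risks by a quantity of order $\sqrt{n/m}$. Second-order online methods adapt this rate to the variance of the losses. They give bounded regret under a Bernstein condition, which requires one hypothesis to be best throughout (Koolen et al., 2016).

These guarantees do not exploit the fact that the learner sees data from a task *before* it chooses a predictor for that task. If the hypotheses differ in risk on the task, even two examples allow a small gain. We show that these gains can pay for the whole cost of learning across tasks.

Our main contribution is a regret bound with a negative term, valid for every task process. Our second contribution is the minimax rate as a function of task diversity. In particular, we obtain bounded regret on processes for which MTLAB has regret of order $\sqrt n$ at every learning rate. Our third contribution is a worst-case bound with asymptotically optimal constants.

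## 2. Learning a sequence of tasks

At step $t$, a task $k_t$ with distribution $D_t$ and loss $\ell_t(h,z)\in[0,1]$ is drawn. Its law may depend on the history $\mathcal F_{t-1}$. The learner receives the loss and $m_t$ examples $z_{t,i}$ drawn i.i.d. from $D_t$, and outputs a distribution $\hat Q_t$ over the hypothesis set $\mathcal H$. The sizes $m_t$ are deterministic.

Write $\mathrm{er}_t(h)=\mathbb E_{z\sim D_t}\ell_t(h,z)$. We extend functions of $h$ to distributions by averaging, and define

$$\mathcal R_n(Q)=\sum_{t=1}^n\big(\mathrm{er}_t(\hat Q_t)-\mathrm{er}_t(Q)\big),\qquad V=\sum_{t=1}^n\frac1{m_t}.$$

For a fixed prior $P$, Theorem 1 of TWB states that, with probability $1-\delta$ and uniformly in $Q$,

$$\mathcal R_n(Q)\le\frac{\eta V}{4}+\frac{2\,\mathrm{KL}(Q|P)+\log(2/\delta)}{\eta}.\tag{1}$$

We allow all distributions as outputs and as comparators. Throughout, $C$ and $c$ are positive absolute constants, and

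$$L=\log(4/\delta),\qquad \Lambda=\mathrm{KL}(Q|P)+L.$$

### 2.1. Separating signal from noise

For two hypotheses, let

$$d_t(h,h')=\mathbb E_{z\sim D_t}\big(\ell_t(h,z)-\ell_t(h',z)\big)^2.$$

We split $d_t$ into the *signal* $s_t(h,h')=(\mathrm{er}_t(h)-\mathrm{er}_t(h'))^2$ and the *noise* $v_t=d_t-s_t$, which is the variance of the loss difference within the task. When $m_t=1$, we instead set $s_t=0$ and $v_t=d_t$.

A *rate* is an integer power of two. TILT has one parameter, a rate $\eta_0$. Put $\gamma=\max\{1,\eta_0\}$ and

$$\pi(\eta)=\tfrac13\big(2+\min\{|\log_2\eta|,|\log_2(\eta/\eta_0)|\}\big)^{-2},\qquad \Lambda_\eta=\Lambda+\log\frac1{\pi(\eta)}.$$

The weights $\pi(\eta)$ sum to less than one. TILT keeps two measures on pairs $(h,\eta)$. The measure $w$ changes once per task, and the measure $q$ changes after every example.

> **Input:** prior $P$, rate $\eta_0$
>
> **Initialization:** $w=P\times\pi$ on the rates $\eta\le1/32$, and $q=P\times\pi$ on the rates $\eta\ge\gamma$
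>
> **For each task** $t=1,2,\dots$
>
> 1. Form the distribution $\rho_t(dh)\propto\sum_\eta\eta\,w(dh,\eta)$. Set $a_0=0$, $a_i(h)=\ell_t(\rho_t,z_{t,i})-\ell_t(h,z_{t,i})$ and $I(\eta)=\mathbb 1[m_t\ge4\eta]$.
> 2. For $i=1,\dots,m_t$:
>    - **tilt:** $A_{t,i}=(1+a_{i-1})\rho_t$
>    - **mix:** $Q_{t,i}=A_{t,i}+\int I(\eta)(\delta_h-A_{t,i})\,dq$, where $\delta_h$ is the point mass at $h$
>    - **score:** $x(h,\eta)=I(\eta)\big(\ell_t(A_{t,i},z_{t,i})-\ell_t(h,z_{t,i})\big)/m_t$
>    - **update:** multiply $q$ by $(1+\eta x-\eta^2x^2)e^{-\eta\nu}$, with the smallest $\nu\ge0$ that leaves total mass at most one
> 3. **Output** $\hat Q_t=\frac1{m_t}\sum_iQ_{t,i}$.
> 4. Set $b=\frac1{m_t}\sum_ia_{i-1}a_i$ and $g_t=\frac1{m_t}\sum_ia_i+\frac12(b-\mathbb E_{\rho_t}b)$. Multiply $w$ by $1+\eta g_t$.

*Figure 1.* The TILT algorithm.

Since $|a_i|\le1$ and $\mathbb E_{\rho_t}a_i=0$, both $A_{t,i}$ and $Q_{t,i}$ are probability distributions. For $i\ge2$, the tilt lowers the expected risk by exactly $\mathrm{Var}_{h\sim\rho_t}\mathrm{er}_t(h)$. The term $b$ rewards hypotheses whose risk differs from that of $\rho_t$. This turns the gain under $\rho_t$ into a gain measured at the comparator.

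Write $s_t(h)=\mathbb E_{h'\sim\rho_t}s_t(h,h')$, and likewise for $v_t$ and $d_t$. The accumulated signal and noise are

$$M_n(Q)=\sum_{t\le n}s_t(Q),\qquad N_n(Q)=\sum_{t\le n}\frac{v_t(Q)}{m_t}\le V.$$

**Theorem 1.** *For every task process, with probability $1-\delta$, TILT satisfies the following for all $n$ and $Q$ simultaneously. For every rate $\eta\le1/32$,*

$$\mathcal R_n(Q)\le22\eta N_n(Q)+\frac{2\Lambda_\eta}{\eta}-\frac{M_n(Q)}8.\tag{2}$$

*For every rate $\eta\ge\gamma$,*

$$\mathcal R_n(Q)\le8\eta\sum_{t\le n}\frac{d_t(Q)}{m_t}+\frac{2\Lambda_\eta}{\eta}+\frac{2L}\gamma+\#\{t\le n:m_t<4\eta\}.\tag{3}$$

**Corollary.** *Fix $n$, and obtain $\eta_0$ by rounding $\sqrt{L/V}$ down to a rate. Then, with probability $1-\delta$, $\mathcal R_n(Q)\le C\sqrt{\Lambda V}$ for all $Q$.*

Up to a constant factor, TILT is therefore never worse than (1), even if $\eta$ in (1) is optimized separately for each $Q$.

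### 2.2. Connection to second-order bounds

One can already sharpen (1) by running a second-order algorithm on the stream (Koolen & van Erven, 2015; Chen et al., 2021) and applying martingale concentration. The resulting bounds resemble (3). They grow like $\sqrt n$ whenever the variance term grows linearly.

Inequality (2) behaves differently because the coefficient of $M_n$ does not shrink with $\eta$. If the signal is any fixed fraction of the noise, a small constant rate cancels the noise term entirely.

### 2.3. TILT for diverse tasks

In this subsection, $m_t\ge m\ge2$ for all $t$.

**Definition 1.** *Let $\kappa\in(0,1]$ and $\epsilon\in[0,1]$. A task process is $(\kappa,\epsilon)$-diverse if, almost surely, for all $t,h,h'$,*

$$\mathbb E[s_t(h,h')\mid\mathcal F_{t-1}]\ge\kappa\big(\mathbb E[d_t(h,h')\mid\mathcal F_{t-1}]-\epsilon\big).$$

Every process is $(\kappa,1)$-diverse. A slight random perturbation of adversarially chosen tasks gives $\epsilon=0$ for every hypothesis set and loss, as the examples in the supplementary material show. Define the effective number of tasks as

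$$n^*(\Lambda)=\min\Big\{n,\ \epsilon n+\frac\Lambda\kappa+\frac\Lambda{\kappa^2m}\Big\}.$$

**Theorem 2.** *Let the process be $(\kappa,\epsilon)$-diverse.*

*(i) For any $\eta_0$, with probability $1-\delta$, for all $n$ and $Q$,*

$$\mathcal R_n(Q)\le C\Big(\sqrt{\frac{\epsilon n\Lambda'}m}+\frac{\Lambda'}{\kappa m}+\Lambda'\Big),\qquad\Lambda'=\Lambda+\log\log\big(4+\epsilon n+\tfrac1\kappa\big).$$

*(ii) Fix $n$, and obtain $\eta_0$ by rounding $\sqrt{Lm/n^*(L)}$ down to a rate. With probability $1-\delta$, for all $Q$,*

$$\mathcal R_n(Q)\le C\sqrt{\Lambda\,n^*(\Lambda)/m}.$$

Part (i) needs no knowledge of $n$, $\kappa$, $\epsilon$ or $\delta$. For $\epsilon=0$, its bound does not depend on $n$.

In lifelong learning, the tasks are i.i.d. and $\mathcal E(Q)=\mathbb E\,\mathrm{er}_1(Q)$ is the lifelong risk. If $\epsilon=0$, taking $\eta_0=1$ and integrating over $\delta$ gives

$$\frac1n\sum_{t\le n}\mathbb E\,\mathrm{er}_t(\hat Q_t)-\mathcal E(Q)\le\frac Cn\Big(1+\frac1{\kappa m}\Big)\Big(\mathrm{KL}(Q|P)+\log\log\big(4+\tfrac1\kappa\big)\Big).$$

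This is a $1/n$ rate with as few as two examples per task. It concerns predictors that see the data of their own task.

## 3. Optimality of the bounds

We first show that Theorem 2 cannot be obtained from a better analysis of MTLAB.

**Proposition 1.** *There is an i.i.d., $(1/2500,0)$-diverse process with $|\mathcal H|=2$ and $m_t=2$ on which MTLAB, run over all distributions with any prior and learning rate, has $\mathbb E\max_h\mathcal R_n(h)\ge c\sqrt n$. The same holds for every algorithm that chooses $\hat Q_t$ before seeing task $t$.*

On this process, TILT with the uniform prior and $\eta_0=1$ has $\mathbb E\sup_n\max_h\mathcal R_n(h)\le C$. Next, every term of $n^*$ is necessary.

**Theorem 3.** *Let $m_t=m\ge2$, $\kappa\le1/2$, $\epsilon\in[0,1]$, $H\ge2$ and $K=\log H\le nm$. There is a problem with $H$ hypotheses such that every algorithm, on some $(\kappa,\epsilon)$-diverse sequence of independent tasks, suffers*

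$$\max_h\mathcal R_n(h)\ge c\sqrt{K\,n^*(K)/m}$$

*with probability at least $1/32$.*

With the uniform prior and $\delta=1/64$, we have $\Lambda\le9K$. Theorems 2(ii) and 3 thus determine the minimax rate up to absolute constants.

Finally, we turn to the constants in (1), without any diversity assumption. This result uses a simpler algorithm. Index the examples of all tasks consecutively by $j$. Starting from $Q_1=P$, set, for an example of task $t$,

$$x_j(h)=\frac{\ell_t(Q_j,z_j)-\ell_t(h,z_j)}{m_t},\qquad Q_{j+1}\propto(1-\lambda x_j)^{-\eta/\lambda}\,Q_j.\tag{4}$$

The output $\hat Q_t$ is the average of the $Q_j$ over task $t$.

**Theorem 4.** *Suppose that the task sequence is drawn before the samples, as in TWB. Let $L_0=\log(1/\delta)$, $\eta,\lambda>0$ and $\beta=\lambda/\min_tm_t<1$. For each $n$, with probability $1-\delta$, algorithm (4) satisfies, for all $Q$,*

$$\mathcal R_n(Q)\le\frac{\mathrm{KL}(Q|P)}\eta+\frac{L_0}\lambda+\frac{(\eta+\lambda)V}{8(1-\beta)^2}.\tag{5}$$

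*Moreover, let $m_t=m$, $K=\log H\to\infty$, $L_0\to\infty$ and $K+L_0=o(nm)$. The smallest regret that can be guaranteed with probability $1-\delta$ on all problems with $H$ hypotheses is*

$$(1+o(1))\sqrt{V/2}\,\big(\sqrt K+\sqrt{L_0}\big).\tag{6}$$

The best value of (1) is $\sqrt{V(2K+\log(2/\delta))}$. The leading term of (6) is at most $\sqrt3/2$ times this value, and the ratio tends to $1/2$ when $K/L_0\to\infty$.

## 4. Conclusion

A learner that sees each task's data before predicting can use the differences between tasks to offset sampling noise. This gives bounded regret for diverse tasks and determines the minimax rate between that case and the worst case.

Without knowledge of $\kappa$ and $\epsilon$, the Corollary and Theorem 2(i) together attain this rate, up to the iterated logarithm, when $\kappa m\le1$. Otherwise they also lose an additive $O(\Lambda')$. Removing this loss remains open, as does keeping the outputs within a parametric family.

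## References

Anonymous. Tasks without borders: A new approach to online multi-task learning. Manuscript.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., and Munagala, K. Online learning and bandits with queried hints. *ITCS*, 2023.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

Chugg, B., Wang, H., and Ramdas, A. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *JMLR*, 2023.

Dekel, O., Flajolet, A., Haghtalab, N., and Jaillet, P. Online learning with a hint. *NIPS*, 2017.

Di Gregorio, S., Gupta, A., Leonardi, S., and Russo, M. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

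Freund, Y., Harvey, N., Portella, V., Qi, Y., and Wang, Y.-X. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

Koolen, W. and van Erven, T. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

Koolen, W., Grünwald, P., and van Erven, T. Combining adversarial guarantees and stochastic fast rates in online learning. *NIPS*, 2016.

Rakhlin, A. and Sridharan, K. Online learning with predictable sequences. *COLT*, 2013.

Riou, C., Alquier, P., and Chérief-Abdellatif, B.-E. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

Russo, M., et al. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.

Sani, A., Neu, G., and Lazaric, A. Exploiting easy data in online optimization. *NIPS*, 2014.

Tripuraneni, N., Jordan, M., and Jin, C. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

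Zhang, M. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.

# Supplementary material

## Related work

The closest results concern learning with hints, where the idea of cancelling regret with advance information is well established. Dekel et al. (2017) obtain logarithmic regret on strongly convex sets from correlated hints. For $H$ experts, Bhaskara et al. (2023) obtain regret $O(\log H)$ by comparing two experts in advance. Russo et al. (2024) obtain $O(n\log H/k)$ from $k$ best-action queries, and Di Gregorio et al. (2026) allow noisy comparisons. These oracles report on the loss by which the learner is scored. Our learner has only samples, which say little about small risk differences, and it never observes its true loss.

Second-order bounds, including the recent one of Freund et al. (2026), do not contain the negative term of (2). Riou et al. (2023) prove $1/n$ rates for learning a prior, but their bounds keep a within-task term that does not vanish with $n$. Tripuraneni et al. (2020) use a different notion of task diversity to learn shared representations.

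Several components of our algorithms are borrowed:

- The measure $w$ uses the product form of Squint (Koolen & van Erven, 2015), with new gains $g_t$.
- The update of $q$ adapts multi-scale mirror descent (Chen et al., 2021), and it protects a baseline as in Sani et al. (2014).
- The tilt is a linear version of an optimistic step (Rakhlin & Sridharan, 2013). Zhang (2026) uses related linear and quadratic corrections for alternating regret.
- The term $\sqrt{VK/2}$ in (6) has the classical exponential-weights constant (Cesa-Bianchi & Lugosi, 2006). Update (4) adds a variance bonus in the spirit of Exp3.P (Auer et al., 2002), which makes the confidence term sharp as well.

## Examples

**Perturbed tasks.** Fix any $\mathcal H$ and any loss. Let an adversary choose a distribution $B_t$ from the history, and let $D_t$ be uniform on $p$ independent draws from $B_t$. For every loss difference $f$, conditionally on the history,

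$$\mathbb E(\mathbb E_{D_t}f)^2=\tfrac1p\mathbb E_{B_t}f^2+(1-\tfrac1p)(\mathbb E_{B_t}f)^2,\qquad \mathbb E\,\mathbb E_{D_t}f^2=\mathbb E_{B_t}f^2.$$

The process is therefore $(1/p,0)$-diverse. The same identities hold when $D_t$ is drawn from a Dirichlet process with mean $B_t$ and concentration $p-1$.

**Finite environments.** Suppose there are finitely many tasks and hypotheses, and no two hypotheses have exactly equal risk on any task. Then every sequence of these tasks is $(\kappa,0)$-diverse, where $\kappa$ is the smallest squared risk difference.

## Proofs

We use the Donsker–Varadhan inequality (DV): for bounded $f$,

$$\mathbb E_Qf\le\mathrm{KL}(Q|P)+\log\mathbb E_Pe^f,$$

with equality for $Q\propto e^fP$. The first lemma is standard (see Chugg et al., 2023).

**Lemma S1.** *(a) If $\pi(\eta)\mathbb E_Pe^f\le1$, then $\mathbb E_Qf\le\Lambda_\eta-L$.*

*(b) Suppose that $e^{F_n(h,\eta)}$ is a supermartingale starting at one for each $(h,\eta)$. With probability $1-\delta/4$, $\mathbb E_QF_n(\cdot,\eta)\le\Lambda_\eta$ for all $n,Q,\eta$. If $F_n$ does not depend on $\eta$, then $\Lambda$ may replace $\Lambda_\eta$.*

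*Proof.* Part (a) is DV. For (b), the mixture over $P\times\pi$, or over $P$, is a nonnegative supermartingale with initial value at most one. By Ville's inequality, it stays below $4/\delta$ with probability $1-\delta/4$. Now apply DV. ∎

Define the regret of the tilted predictors by

$$r_t(h)=\frac1{m_t}\sum_i\mathrm{er}_t(A_{t,i})-\mathrm{er}_t(h),\qquad\mathcal R^A_n(Q)=\sum_{t\le n}r_t(Q).$$

**Lemma S2.** *For every $h$ and $\eta\le1/32$,*

$$\mathbb E\Big[\frac{e^{\eta r_t(h)}}{1+\eta g_t(h)}\ \Big|\ \mathcal F_{t-1},k_t\Big]\le\exp\Big(\frac{22\eta^2v_t(h)}{m_t}-\frac{\eta s_t(h)}8\Big).$$

*Proof.* We drop the index $t$, the argument $h$ and the conditioning. Put $X=r-g$. We claim that

$$\mathbb EX\le-\frac s4,\qquad\mathbb EX^2\le\frac s4+\frac{8v}m,\qquad\mathbb Eg^2\le\frac{9s}4+\frac{5v}m.\tag{7}$$

Let $\mu$ and $\sigma^2$ be the mean and variance of $a_1$, as functions of $h$. If $m=1$, then $r=\mu$, $g=a_1$, $s=0$ and $\mathbb Ea_1^2\le v$, so (7) holds.

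Let $m\ge2$. Since $\mathbb E_\rho a_1=0$ for every example,

$$s=\mu^2+\mathbb E_\rho\mu^2\le1,\qquad v=\sigma^2+\mathbb E_\rho\sigma^2,\qquad r=\mu-\frac1m\sum_{i<m}\mathbb E_\rho[a_i\mu].$$

With $\theta=1-1/m\in[1/2,1]$, independence of the examples gives

$$\mathbb Er=\mu-\theta\,\mathbb E_\rho\mu^2,\qquad\mathbb Eg=\mu+\tfrac\theta2(\mu^2-\mathbb E_\rho\mu^2).$$

Hence $\mathbb EX=-\theta s/2$ and $|\mathbb Eg|\le\frac32\sqrt s$.

Replace one example by an independent copy, and let $\xi(h)$ be the absolute change in the corresponding $a_i(h)$. Then $\mathbb E\xi^2=2\sigma^2$. The variable $g$ changes by at most $(2\xi+\mathbb E_\rho\xi)/m$, and $X$ changes by at most $(2\xi+2\mathbb E_\rho\xi)/m$. By Cauchy–Schwarz, the expected squared changes are at most $10v/m^2$ and $16v/m^2$.

The Efron–Stein inequality bounds a variance by half the sum of these expected squared changes over the $m$ examples. Thus $\mathrm{Var}\,g\le5v/m$ and $\mathrm{Var}\,X\le8v/m$, which proves (7).

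We have $|g|\le2$ and $|X|\le3$. Use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and then $e^y\le1+y+y^2$ for $y=\eta X+\eta^2g^2\le1$. The expectation in the lemma is at most

$$1+\eta\,\mathbb EX+2\eta^2\mathbb EX^2+\tfrac{129}{128}\eta^2\mathbb Eg^2\le1-\frac{\eta s}4+\eta^2\Big(3s+\frac{22v}m\Big).$$

Since $3\eta\le1/8$, the lemma follows. ∎

Index the examples of the first $n$ tasks by $j$. Let $q_j$ be the measure $q$ before example $j$, and let $x_j,\nu_j$ be the values used in its update. The expectation $\mathbb E_j$ conditions on the task of example $j$ and on everything earlier.

**Lemma S3.** *With probability $1-\delta/4$, for all $n$ and $Q$,*

$$0\le\sum_j\nu_j\le\mathcal R_n^A(Q)-\mathcal R_n(Q)+\frac{2L}\gamma.$$

*Proof.* Put $\Phi_j=\int\eta^{-1}dq_j$ and $\bar x_j=\int x_j\,dq_j$. If $\nu_j>0$, continuity in $\nu$ shows that $q_{j+1}$ has mass exactly one. In all cases, therefore,

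$$\Phi_{j+1}+\nu_j\le\int\frac{e^{\eta\nu_j}}\eta\,dq_{j+1}=\Phi_j+\int(x_j-\eta x_j^2)\,dq_j\le\Phi_j+\bar x_j-\gamma\bar x_j^2.$$

The last step uses $\eta\ge\gamma$ and the fact that $q_j$ has mass at most one. Since $\Phi_1\le1/\gamma$, summing gives

$$\sum_j\nu_j\le\frac1\gamma+\sum_j(\bar x_j-\gamma\bar x_j^2).$$

As $|\gamma\bar x_j|\le1/4$, we have $\mathbb E_je^{\gamma\bar x_j-\gamma^2\bar x_j^2}\le1+\gamma\mathbb E_j\bar x_j\le e^{\gamma\mathbb E_j\bar x_j}$. By Ville's inequality, with probability $1-\delta/4$ the last sum is at most $\sum_j\mathbb E_j\bar x_j+L/\gamma$ for all $n$. Finally, the definition of $Q_{t,i}$ gives $\sum_j\mathbb E_j\bar x_j=\mathcal R_n^A(Q)-\mathcal R_n(Q)$, and $L\ge1$. ∎

**Proof of Theorem 1.** Because $\mathbb E_{\rho_t}g_t=0$, the total mass of $w$ never changes. Lemma S1(a) gives

$$\mathbb E_Q\sum_t\log(1+\eta g_t)\le\Lambda_\eta-L.$$

Combining this with Lemmas S2 and S1(b), we obtain, with probability $1-\delta/4$,

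$$\eta\mathcal R_n^A(Q)+\tfrac\eta8M_n(Q)-22\eta^2N_n(Q)\le2\Lambda_\eta-L.$$

Lemma S3 gives $\mathcal R_n\le\mathcal R_n^A+2L/\gamma\le\mathcal R_n^A+L/\eta$, which proves (2).

For $\eta\ge\gamma$, put $u_j=\eta x_j\in[-1/4,1/4]$. On this interval,

$$(1+u-u^2)(1-u+4u^2)=1+u^2(2+5u-4u^2)\ge1.$$

Consequently, $\prod_j\exp(\mathbb E_ju_j-4\mathbb E_ju_j^2)/(1+u_j-u_j^2)$ is a supermartingale. Since $q$ has mass at most one, Lemma S1(a) gives

$$\mathbb E_Q\sum_j\log(1+u_j-u_j^2)\le\Lambda_\eta+\eta\sum_j\nu_j.$$

By Lemma S1(b), with probability $1-\delta/4$,

$$\mathbb E_Q\sum_j\big(\mathbb E_jx_j-4\eta\,\mathbb E_jx_j^2\big)\le\frac{2\Lambda_\eta}\eta+\sum_j\nu_j.$$

A task with $I(\eta)=0$ contributes at most one to $\mathcal R_n^A(Q)$, so

$$\mathbb E_Q\sum_j\mathbb E_jx_j\ge\mathcal R_n^A(Q)-\#\{t\le n:m_t<4\eta\}.$$

Jensen's inequality and $A_{t,i}\le2\rho_t$ give $\mathbb E_jx_j(h,\eta)^2\le2d_t(h)/m_t^2$. Inserting these bounds and Lemma S3 proves (3). The total failure probability is at most $3\delta/4$. ∎

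**Proof of the Corollary.** Round $\sqrt{\Lambda/V}$ down to a rate $\eta$. Then $1\le\eta/\eta_0\le2\sqrt\Lambda$, so $\Lambda_\eta$ and $\Lambda_{\eta/32}$ are at most $C\Lambda$. If $\eta<1$, use (2) at the rate $\eta/32$. Otherwise $\eta\ge\gamma$, and we use (3) with $d_t\le1$, $L/\gamma\le2\sqrt{LV}$ and $\#\{t\le n:m_t<4\eta\}\le4\eta V$. ∎

**Proof of Theorem 2.** For $d,s\in[0,1]$,

$$e^{\kappa d/4-s}\le(1+\kappa d/2)(1-s/2)\le1+(\kappa d-s)/2.$$

The distribution $\rho_t$ is determined by $\mathcal F_{t-1}$. Diversity therefore gives

$$\mathbb E\big[e^{\kappa d_t(h)/4-s_t(h)}\mid\mathcal F_{t-1}\big]\le e^{\kappa\epsilon/2}.$$

By Lemma S1(b), with probability $1-\delta/4$, for all $n$ and $Q$,

$$\sum_{t\le n}d_t(Q)\le2\epsilon n+\frac4\kappa\big(M_n(Q)+\Lambda\big).\tag{8}$$

Thus (2), (3) and (8) hold together with probability $1-\delta$. Insert (8) into (2), using $N_n(Q)\le\sum_td_t(Q)/m$. For every rate $\eta\le\bar\eta:=\min\{1,\kappa m\}/2048$, this yields

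$$\mathcal R_n(Q)+\frac{M_n(Q)}{16}\le\frac{44\eta\epsilon n}m+\frac{3\Lambda_\eta}\eta.\tag{9}$$

*Part (i).* Round $\min\{\bar\eta,\sqrt{m\Lambda'/(\epsilon n)}\}$ down to a rate $\eta$. Then $1/\eta\le C(1/\kappa+\sqrt{\epsilon n})$, so $\Lambda_\eta\le C\Lambda'$. Inequality (9) gives the claim.

*Part (ii).* Write $n^*=n^*(\Lambda)$ and $B=\sqrt{\Lambda n^*/m}$. Round $\sqrt{\Lambda m/n^*}$ down to a rate $\eta$, so that $\eta n^*/m\le B$ and $\Lambda/\eta\le2B$.

The function $n^*(\Lambda)$ is nondecreasing and $n^*(\Lambda)/\Lambda$ is nonincreasing. Hence $L/\gamma\le2B$ and $1\le\eta/\eta_0\le2\sqrt\Lambda$. In particular, $\Lambda_{\eta'}\le C\Lambda$ for every rate $\eta'$ within a constant factor of $\eta$ or of $1$.

If $n^*=n$, argue as in the Corollary, using $V\le n/m$. Otherwise $\epsilon n\le n^*$, $\Lambda/\kappa\le n^*$ and $\eta\le\min\{\kappa m,\sqrt{\kappa m}\}$. We may then apply (9) at the rate $\min\{1,\eta\}/2048$. Since $\epsilon n/m\le\Lambda/\eta^2$, it gives

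$$\mathcal R_n(Q)+\frac{M_n(Q)}{16}\le\frac{C\Lambda}{\min\{1,\eta\}}.$$

This settles the case $\eta<4$. Let $\eta\ge4$, and assume $\mathcal R_n(Q)>0$, as otherwise there is nothing to prove. Then $M_n(Q)\le C\Lambda$, and (8) gives $\sum_td_t(Q)\le Cn^*$. Also $\eta\ge\gamma$ and $m\ge\eta^2\ge4\eta$. Inequality (3) now gives $\mathcal R_n(Q)\le CB$. ∎

**Proof of Proposition 1.** Take $h,z\in\{\pm1\}$ and $\ell(h,z)=(1-hz)/2$. Let $\mathbb E_{D_t}z=\alpha\zeta_t$, where $\alpha=1/50$ and the $\zeta_t$ are independent fair signs. This process is $(\alpha^2,0)$-diverse. With $p_t=\mathbb E_{\hat Q_t}h$,

$$\max_h\mathcal R_n(h)=\frac\alpha2\Big(\Big|\sum_t\zeta_t\Big|-\sum_t\zeta_tp_t\Big).$$

The second and fourth moments give $\mathbb E|\sum_t\zeta_t|\ge\sqrt{n/3}$. If $p_t$ is chosen before task $t$, then $\mathbb E\zeta_tp_t=0$, and the claim follows.

MTLAB performs exponential weighting here. The mean of each iterate is therefore a fixed nondecreasing function $\phi$, with values in $[-1,1]$, of the sum of the examples seen. Let $Y$ be this sum before task $t$. Then $\mathbb E\zeta_t\phi(Y)=0$ and $|p_t-\phi(Y)|\le\phi(Y+2)-\phi(Y-2)$.

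By Bayes' rule, the conditional mean of $\zeta_t$ given the examples is at most $2\alpha$ in absolute value. Telescoping over the even values of $Y$ gives

$$\mathbb E\zeta_tp_t\le2\alpha\,\mathbb E[\phi(Y+2)-\phi(Y-2)]\le8\alpha\max_y\mathbb P(Y=y).$$

The variable $Y/2$ is a sum of $J$ fair signs, where $J\sim\mathrm{Bin}(t-1,(1+\alpha^2)/2)$. Hence

$$\max_y\mathbb P(Y=y)\le\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le\sqrt{2/t}.$$

It follows that $\sum_t\mathbb E\zeta_tp_t\le16\alpha\sqrt{2n}<0.46\sqrt n$, whereas $\sqrt{n/3}>0.57\sqrt n$. ∎

**Proof of Theorem 3.** Take $\mathcal H=\{1,\dots,H\}$, $z\in[0,1]^H$ and $\ell(h,z)=z_h$. Let $T\le n$ be the largest integer that satisfies at least one of the conditions

$$\text{(A)}\quad(T-1)\kappa\le K/16,\qquad\qquad\text{(B)}\quad T\le K/(2^{26}\kappa^2m).$$

Then $T\ge c\min\{n,K/\kappa+K/(\kappa^2m)\}$ and $16Tm\ge K$. Put $\alpha=\sqrt{K/(64Tm)}\le1/2$, and draw $h^*$ uniformly. We use two kinds of tasks:

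- A *noisy* task has independent Bernoulli coordinates. Coordinate $h^*$ has mean $1/2-\alpha$, and the others have mean $1/2$.
- A *clean* task is a point mass at a fresh uniform element of $\{0,1\}^H$. If (A) holds, coordinate $h^*$ of this element is set to zero.

Each of the first $T$ tasks is independently clean with probability $\kappa$, and noisy otherwise. Later tasks have zero loss. For fixed $h^*$, $t\le T$ and $h\ne h'$, we have $\mathbb Ed_t(h,h')=1/2$ and $\mathbb Es_t(h,h')\ge\kappa/2$. The process is therefore $(\kappa,0)$-diverse.

Fix $t\le T$ and condition on task $t$ being noisy. Let $\mathbb P_{h^*}$ be the resulting law of the task types and examples. Let $\mathbb P_0$ be the same law with $\alpha=0$ and no coordinate set to zero. A noisy example contributes at most $4\alpha^2$ to their KL divergence. A clean task contributes $\log2$ if (A) holds, and zero otherwise. Thus $\mathrm{KL}(\mathbb P_{h^*}|\mathbb P_0)\le K/8$.

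By DV and the bound $e^{Ku}\le1+(H-1)u$ on $[0,1]$,

$$K\,\mathbb E_{h^*}\hat Q_t(h^*)\le\frac K8+\log\big(1+(H-1)\mathbb E_0\hat Q_t(h^*)\big).$$

Average over $h^*$, and use Jensen's inequality and $\log(2-1/H)\le0.6K$. The conditional mean of $\hat Q_t(h^*)$ is then at most $3/4$.

Let $F$ be the sum of $1-\hat Q_t(h^*)$ over the noisy tasks. We have $F\le T$ and $\mathbb EF\ge(1-\kappa)T/4\ge T/8$, so $\mathbb P(F\ge T/16)\ge1/16$.

If (A) holds, then $\mathcal R_n(h^*)\ge\alpha F$. Otherwise $\mathcal R_n(h^*)\ge\alpha F-J$, where $J$ counts the clean tasks. In that case (B) gives $\alpha\ge1024\kappa$, and Markov's inequality gives $\mathbb P(J\ge\alpha T/32)\le1/32$. In both cases, with probability at least $1/32$,

$$\mathcal R_n(h^*)\ge\frac{\alpha T}{32}=\frac1{256}\sqrt{\frac{KT}m}.$$

This holds on average over $h^*$, hence for some fixed $h^*$.

For the term $\epsilon n$, repeat the argument with $T=n$, no clean tasks, and all examples multiplied by $\sqrt\epsilon$. Now $d_t\le\epsilon$, so the process is $(\kappa,\epsilon)$-diverse. With probability at least $1/16$, its regret is at least $c\sqrt{\epsilon nK/m}$. Since $n^*(K)\le\epsilon n+CT$, one of the two constructions proves the theorem. ∎

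**Proof of Theorem 4.** Let $g_j=-\lambda^{-1}\log(1-\lambda x_j)$, so that $Q_{j+1}\propto e^{\eta g_j}Q_j$. Under $Q_j$, the variable $x_j$ has mean zero and lies in an interval of length $1/m_t$. Its variance is therefore at most $1/(4m_t^2)$.

As a function of $x_j$, the variable $g_j$ has first derivative at most $1/(1-\beta)$ and second derivative at most $\lambda/(1-\beta)^2$. Hoeffding's lemma and Taylor's formula give

$$\frac1\eta\log\mathbb E_{Q_j}e^{\eta g_j}\le\mathbb E_{Q_j}g_j+\frac{\eta}{8m_t^2(1-\beta)^2}\le\frac{\eta+\lambda}{8m_t^2(1-\beta)^2}.$$

The left sides sum to $\eta^{-1}\log\mathbb E_Pe^{\eta\sum_jg_j}$. By DV, for every $Q$,

$$\sum_jg_j(Q)\le\frac{\mathrm{KL}(Q|P)}\eta+\frac{(\eta+\lambda)V}{8(1-\beta)^2}.$$

Condition on the tasks. The quantity $\mathcal R_n(Q)-\mathrm{KL}(Q|P)/\eta$ is maximized by $Q^*\propto e^{-\eta\sum_t\mathrm{er}_t}P$, which does not depend on the samples. By Jensen's inequality,

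$$\mathbb E_je^{-\lambda g_j(Q^*)}\le1-\lambda\mathbb E_jx_j(Q^*)\le e^{-\lambda\mathbb E_jx_j(Q^*)}.$$

Since $\sum_j\mathbb E_jx_j(Q^*)=\mathcal R_n(Q^*)$, iterating this bound and applying Markov's inequality gives $\mathcal R_n(Q^*)\le\sum_jg_j(Q^*)+L_0/\lambda$ with probability $1-\delta$. This proves (5). The uniform prior with $\eta=\sqrt{8K/V}$ and $\lambda=\sqrt{8L_0/V}$ has $\beta\to0$, and gives the upper bound in (6).

For the lower bound, fix $\theta\in(0,1)$ and set

$$\alpha_0=0,\qquad\alpha_1=\theta\sqrt{\frac K{2nm}},\qquad\alpha_2=\alpha_1+\theta\sqrt{\frac{L_0}{2nm}}.$$

Let $\mathbb P_i$ be the law under which every task is the noisy task of the previous proof, with gap $\alpha_i$. Put $\bar Q=\frac1n\sum_t\hat Q_t$. The law $\mathbb P_0$ does not depend on $h^*$, so we may choose $h^*$ with $\mathbb E_0\bar Q(h^*)\le e^{-K}$. The event $G=\{\bar Q(h^*)\le1-\theta\}$ then satisfies $\mathbb P_0(G^c)\le e^{-K}/(1-\theta)$.

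All gaps tend to zero. Hence, for $i\in\{0,2\}$, the variable $\log(d\mathbb P_1/d\mathbb P_i)$ has mean $(2+o(1))nm(\alpha_1-\alpha_i)^2$ and variance $O(nm(\alpha_1-\alpha_i)^2)$ under $\mathbb P_1$. The two means are $(\theta^2+o(1))K$ and $(\theta^2+o(1))L_0$. By Chebyshev's inequality, with $\mathbb P_1$-probability $1-o(1)$,

$$\frac{d\mathbb P_1}{d\mathbb P_0}\le e^{\theta K}\qquad\text{and}\qquad\frac{d\mathbb P_1}{d\mathbb P_2}\le e^{\theta L_0}.$$

The first inequality implies $\mathbb P_1(G)\to1$. The second then gives $\mathbb P_2(G)\ge(1-o(1))e^{-\theta L_0}$, which eventually exceeds $\delta$. On $G$, under $\mathbb P_2$,

$$\mathcal R_n(h^*)\ge\theta n\alpha_2=\theta^2\sqrt{V/2}\,\big(\sqrt K+\sqrt{L_0}\big).$$

As $\theta<1$ was arbitrary, (6) follows. ∎
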